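# Strong convergence for split variational inequalities and fixed point problems, with complexity governed by singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Shahzad, Postolache and Yao proved strong convergence, without a rate, of a Tseng-type method for a split problem in which two pseudomonotone and two pseudocontractive operators are linked by a bounded linear operator $A$. We give a cutting-plane algorithm that converges strongly to the same solution whenever the four operators are continuous, the problem is solvable, and its solutions satisfy the Minty inequalities. For Lipschitz operators, every sufficiently late iteration, run with tolerance $\varepsilon$, returns a point of residual $O(\varepsilon)$. It evaluates $A$, $A^*$ and the operators in the image space $O(N_A(1/\varepsilon))$ times, where
$$N_A(t)=\sum_{i\ge1}\log_+\frac{t\,s_i}{\sqrt i}$$
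and $s_i$ are the singular values of $A$. The remaining operators are evaluated $O(\varepsilon^{-2}\log(1/\varepsilon))$ times. Auxiliary finite-dimensional computations are not counted. For every $A\ne0$, the order $N_A$ is optimal among deterministic methods for this class. For the pseudomonotone and pseudocontractive subclass it is optimal up to a factor $\log^2N_A$.

*Key words and phrases:* variational inequality, fixed point, split problem, singular values, cutting planes, oracle complexity.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex set in a real Hilbert space $H$, and let $\psi:H\to H$. The variational inequality for these data asks for $p\in\Omega$ such that
$$\langle\psi(p),z-p\rangle\ge0,\quad\forall z\in\Omega. \tag{1.1}$$
Its solution set $\mathrm{Sol}(\Omega,\psi)$ is the zero set of the residual
$$\rho_{\Omega,\psi}(y)=\|y-\mathrm{proj}_\Omega[y-\psi(y)]\|.$$

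**Definition 1.1.** We use the following terms.

- $\psi$ is *pseudomonotone* if $\langle\psi(y),z-y\rangle\ge0$ implies $\langle\psi(z),z-y\rangle\ge0$.
- $f:H\to H$ is *pseudocontractive* if $I-f$ is monotone.
- $p\in\Omega$ is a *Minty point* of $(\Omega,\psi)$ if $\langle\psi(z),z-p\rangle\ge0$ for all $z\in\Omega$.

If $\psi$ is pseudomonotone, every solution of (1.1) is a Minty point. Since $\mathrm{Fix}(f)=\mathrm{Sol}(H,I-f)$, this includes fixed points of pseudocontractive operators.

The basic methods for (1.1) are Korpelevich's extragradient method [12] and Tseng's method [23], which reads
$$z^k=\mathrm{proj}_\Omega[y^k-\eta\psi(y^k)],\qquad y^{k+1}=z^k+\eta[\psi(y^k)-\psi(z^k)]. \tag{1.2}$$
Vuong [24] treated pseudomonotone operators in Hilbert space under sequential weak continuity. Solodov and Svaiter [19] and Ye and He [26] showed in finite dimension that assumptions on Minty points can replace monotonicity.

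Two kinds of complexity estimate are available at this level of generality. Extragradient methods reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps for Lipschitz operators with a Minty point, in any dimension [7]. Cutting-plane methods [11, 15] have bounds that depend on the dimension, and these are void in an infinite-dimensional space.

Our subject is the split problem of finding
$$x\in\mathrm{Fix}(f)\cap\mathrm{Sol}(C,\phi)\quad\text{with}\quad Ax\in\mathrm{Fix}(g)\cap\mathrm{Sol}(Q,\varphi). \tag{1.3}$$
Here $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, $f,\phi$ act in $H_1$, $g,\varphi$ act in $H_2$, and $A:H_1\to H_2$ is a nonzero bounded linear operator. Problem (1.3) contains the split fixed point problem [5] and the split variational inequality [4]. Its solution set $\Gamma$ is the zero set of
$$\mathrm{res}(x)=\max\{\|x-f(x)\|,\ \rho_{C,\phi}(x),\ \|Ax-g(Ax)\|,\ \rho_{Q,\varphi}(Ax)\}.$$

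Yao, Shahzad, Postolache and Yao [25, Theorem 3.1] constructed a sequence converging strongly to $\hat x=\mathrm{proj}_\Gamma F(\hat x)$, where $F$ is a given contraction. They assume that $\Gamma\neq\emptyset$, that $f,g$ are Lipschitz and pseudocontractive, and that $\phi,\varphi$ are Lipschitz, pseudomonotone and satisfy a weakened form of weak continuity, called (adc1) and (adc2). They also need a bound on $\|A\|$. Non-Lipschitz and quasimonotone split problems are studied in [16] and [17]. For a single monotone variational inequality, the recent paper [8] combines strong convergence with best-iterate estimates of order $k^{-1/2}$, under a condition on its oracle.

No rate is given in [25], and the algorithm there is slow even when $A$ has rank one (Example A.1). Yet in inverse problems $A$ is usually compact, and applying $A$ and $A^*$ is the expensive step. We therefore ask how many visits to $H_2$ are needed for a given $A$. Let
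$$s_i=\sup_{\dim E=i}\ \min_{x\in E,\ \|x\|=1}\|Ax\|,$$
where $E$ ranges over subspaces of $H_1$, and $s_i=0$ if $i>\dim H_1$. For compact $A$ these are the usual singular values. With natural logarithms and $\log_+s=\log\max\{1,s\}$, put
$$N(t)=N_A(t)=\sum_{i\ge1}\log_+\frac{t\,s_i}{\sqrt i}. \tag{1.4}$$

Theorem 3.1 gives strong convergence to the same point $\hat x$, assuming only continuity, $\Gamma\ne\emptyset$ and the Minty property of solutions. For Lipschitz operators, late iterations reach residual $O(\varepsilon)$ with $O(N(1/\varepsilon))$ visits to $H_2$. The algorithm needs no Lipschitz constant and no information on $\|A\|$ or the $s_i$. Typical values are as follows.

| Operator $A$ | $N(1/\varepsilon)$ |
|---|---|
| bounded | $O(\varepsilon^{-2})$ |
| compact | $o(\varepsilon^{-2})$ |
| $s_i=O(i^{-\beta})$ | $O(\varepsilon^{-2/(2\beta+1)})$ |
| geometrically decaying $s_i$ | $O(\log^2(1/\varepsilon))$ |
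| finite rank | $O(\log(1/\varepsilon))$ |

Proposition A.1 shows that no deterministic method has a better worst-case order on this class, whatever $A$ is. Under the hypotheses of [25], it leaves a gap of at most $\log^2N$. These bounds count operator evaluations. Our algorithm also solves finite-dimensional subproblems of growing size, so its steps require more arithmetic than those of [25].

Several ingredients are borrowed. The half-spaces derived from (1.2) go back to Solodov and Tseng [20]. Keeping all of them to force strong convergence is the shrinking projection idea of [22], which Bauschke, Chen and Wang [1] used to avoid demiclosedness. Cutting through a centroid is the method of Levin and Newman, see [3, 15], and centroids of log-concave distributions appear in learning theory [10]. Log-determinant potentials and their spectral bounds come from [6, 21]. Our inner loop is Haugazeau's method, see [2], and separating the counts for different operators is in the spirit of Lan's sliding technique [13]. The contribution claimed here is the bound (1.4) for a strongly convergent method for (1.3), together with its optimality. We know of no earlier result of this form.

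## 2. Preliminaries

We write $\mathbb B(a,r)$ for a closed ball and $b\otimes b$ for the operator $z\mapsto\langle b,z\rangle b$. For a bounded self-adjoint operator $M$ that is bounded below by a positive multiple of $I$, put $\|z\|_M^2=\langle Mz,z\rangle$. Recall that
$$\langle y-\mathrm{proj}_\Omega[y],\,z-\mathrm{proj}_\Omega[y]\rangle\le0,\quad\forall y\in H,\ z\in\Omega. \tag{2.1}$$
For all $y,v\in H$, the function
$$\eta\mapsto\eta^{-1}\|y-\mathrm{proj}_\Omega[y-\eta v]\|\quad\text{is nonincreasing on }(0,\infty); \tag{2.2}$$
see [9].

**Lemma 2.1.** *Let $\psi:H\to H$ be continuous, let $y\in H$, and put $z_\eta=\mathrm{proj}_\Omega[y-\eta\psi(y)]$. There is a largest $\eta\in\{1,\frac12,\frac14,\dots\}$ such that*
$$\eta\|\psi(y)-\psi(z_\eta)\|\le\tfrac12\|y-z_\eta\|. \tag{2.3}$$
*For this $\eta$ put*
$$d=\tfrac13\|y-z_\eta\|,\qquad h=y-z_\eta-\eta[\psi(y)-\psi(z_\eta)],\qquad \nu=h/\|h\|,$$
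*with $\nu=0$ if $d=0$. Then:*

(i) *$\langle\nu,y-p\rangle\ge d$ for every Minty point $p$ of $(\Omega,\psi)$.*

(ii) *$\rho_{\Omega,\psi}(y)\le\max\{3d,\ 2\sup_{\|z-y\|\le6d}\|\psi(y)-\psi(z)\|\}$.*

(iii) *If $\psi$ is $L$-Lipschitz with $L\ge1$, then $\rho_{\Omega,\psi}(y)\le12Ld$, and backtracking tries at most $3+\log_2L$ values of $\eta$.*

*Proof.* If (2.3) fails for some $\eta\le1$, then (2.2) gives
$$\rho_{\Omega,\psi}(y)\le\eta^{-1}\|y-z_\eta\|<2\|\psi(y)-\psi(z_\eta)\|. \tag{2.4}$$
Suppose that it fails for all dyadic $\eta$. As $\eta\to0$, we have $z_\eta\to\mathrm{proj}_\Omega[y]$, so the right side of (2.4) is bounded. Hence $z_\eta\to y$, and the right side tends to zero. Thus $z_1=y$, and (2.3) holds for $\eta=1$, a contradiction.

(i) Assume $d>0$. By (2.3),
$$\langle h,y-z_\eta\rangle\ge\tfrac12\|y-z_\eta\|^2,\qquad 0<\|h\|\le\tfrac32\|y-z_\eta\|.$$
Since $h=(y-\eta\psi(y)-z_\eta)+\eta\psi(z_\eta)$, inequality (2.1) and the Minty property give $\langle h,z_\eta-p\rangle\ge0$. Adding the two inner products and dividing by $\|h\|$ proves (i).

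(ii) If $\eta=1$, the residual equals $3d$. Otherwise (2.4) holds at $2\eta$, and $\|y-z_{2\eta}\|\le2\|y-z_\eta\|=6d$ by (2.2).

(iii) Use (ii), and note that (2.3) holds once $\eta\le1/(2L)$. ∎

By the Courant–Fischer principle, the $i$-th singular value of the restriction of $A$ to a finite-dimensional subspace is at most $s_i$. Conversely, if $s_m>0$, there are orthonormal systems $\{e_i\}\subset H_1$ and $\{v_i\}\subset H_2$ with
$$Ae_i=\tilde s_iv_i,\qquad\tilde s_i\ge s_i/2,\qquad 1\le i\le m. \tag{2.5}$$
To get them, choose a nearly optimal subspace in the definition of each of $s_1,\dots,s_m$, and take the singular value decomposition of $A$ on the sum of these subspaces.

**Lemma 2.2.** *The function $N$ is continuous and nondecreasing, and*
$$\log_+(t\|A\|)\le N(t)\le\tfrac12t^2\|A\|^2.$$
*For every integer $q\ge1$,*
$$1+N(qt)\le2q^2(1+N(t)). \tag{2.6}$$

*Proof.* We have $s_1=\|A\|$, the $s_i$ are nonincreasing, and the sum (1.4) is locally finite. The lower bound is its first term. Comparison with an integral gives
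$$\sum_{i\ge1}\log_+(Ti^{-\mu})\le\mu T^{1/\mu}\qquad(T,\mu>0), \tag{2.7}$$
and $\mu=\frac12$ yields the upper bound.

If $jq^2<i\le(j+1)q^2$ with $j\ge1$, then $qs_i/\sqrt i\le s_j/\sqrt j$. So the indices $i>q^2$ contribute at most $q^2N(t)$ to $N(qt)$. The other indices contribute at most
$$q^2\log_+(ts_1)+\sum_{i\le q^2}\log(q/\sqrt i)\le q^2N(t)+q^2/2.$$
This proves (2.6). ∎

Fix $a\in H$ and $\sigma>0$. Let $P$ be a polyhedron, that is, a finite intersection of closed half-spaces. Let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace $E$ containing their normals. Define
$$\gamma(P)=\Pr(a+\sigma\xi\in P),\qquad\mathrm{cen}(P)=\mathbb E[a+\sigma\xi\mid a+\sigma\xi\in P],$$
the latter when $\gamma(P)>0$. Neither depends on $E$, since additional coordinates of $\xi$ are centered and independent of the event. In particular, $\gamma(H)=1$ and $\mathrm{cen}(H)=a$.

**Lemma 2.3** (Grünbaum's inequality for log-concave densities, see [14]). *If a random vector in a Euclidean space has a log-concave density, then every closed half-space containing its mean has probability at least $1/e$.*

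A Gaussian density restricted to a convex set is log-concave, and $1/e>1/3$. Taking $E\ni b$, we obtain
$$b\ne0,\quad\langle b,\mathrm{cen}(P)\rangle\ge c\quad\Longrightarrow\quad\gamma(P\cap\{z:\langle b,z\rangle\le c\})\le\tfrac23\gamma(P). \tag{2.8}$$

**Lemma 2.4** (Šidák [18]). *If $(X_1,\dots,X_m)$ is a centered Gaussian vector and $c>0$, then*
$$\Pr\Big(\max_j|X_j|\le c\Big)\ge\prod_j\Pr(|X_j|\le c).$$

**Lemma 2.5.** *Suppose that $\langle b_j,p\rangle\le c_j$ for $j=1,\dots,m$. Put*
$$P=\{z:\langle b_j,z\rangle\le c_j+2,\ j\le m\},\qquad M=\sigma^{-2}I+\sum_{j\le m}b_j\otimes b_j.$$
*Then*
$$\gamma(P)\ge0.95^m\exp\Big(-\frac{\|p-a\|^2}{2\sigma^2}\Big)\det(\sigma^2M)^{-1/2},$$
*where the determinant is taken on any finite-dimensional subspace containing the $b_j$.*

*Proof.* Let $E$ contain $p-a$ and all the $b_j$, and put $Y=\{z\in E:|\langle b_j,z\rangle|\le2,\ j\le m\}$. Then $p+Y\subset P$. Averaging the shifted Gaussian density over $z$ and $-z$, and using $\cosh\ge1$, gives
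$$\gamma(P)\ge e^{-\|p-a\|^2/(2\sigma^2)}\Pr(\sigma\xi\in Y).$$
Let $\zeta$ be a centered Gaussian vector in $E$ with covariance $M^{-1}$. Since $M\ge\sigma^{-2}I$, comparison of densities gives
$$\Pr(\sigma\xi\in Y)\ge\det(\sigma^2M)^{-1/2}\Pr(\zeta\in Y).$$
Since $M\ge b_j\otimes b_j$, the variance $\langle M^{-1}b_j,b_j\rangle$ of $\langle b_j,\zeta\rangle$ is at most $1$. Thus $\Pr(|\langle b_j,\zeta\rangle|\le2)\ge0.95$, and Lemma 2.4 completes the proof. ∎

**Lemma 2.6.** *Let $D_0\supset D_1\supset\cdots$ be closed convex sets with nonempty intersection $D_\infty$. Then $\mathrm{proj}_{D_k}[y]\to\mathrm{proj}_{D_\infty}[y]$ strongly for every $y$.*

*Proof.* Put $y_k=\mathrm{proj}_{D_k}[y]$. The numbers $\|y_k-y\|$ are nondecreasing and at most $\mathrm{dist}(y,D_\infty)$. By (2.1), $\|y_l-y_k\|^2\le\|y_l-y\|^2-\|y_k-y\|^2$ for $l\ge k$. So $y_k$ converges to a point of $D_\infty$ whose distance from $y$ is at most $\mathrm{dist}(y,D_\infty)$. ∎

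## 3. Main results

Let $H_1,H_2,C,Q,A$ be as in (1.3), and let $F:C\to C$ be a contraction with constant $\alpha<1$. We impose two conditions.

**(C1)** The operators $f,\phi:H_1\to H_1$ and $g,\varphi:H_2\to H_2$ are continuous.

**(C2)** $\Gamma\ne\emptyset$. Every $p\in\Gamma$ is a Minty point of $(C,\phi)$ and $(H_1,I-f)$, and $Ap$ is a Minty point of $(Q,\varphi)$ and $(H_2,I-g)$.

For residual estimates we also use a third.

**(C3)** The operators $\phi,\varphi,I-f,I-g$ are $L$-Lipschitz for some $L\ge1$.

**Remark 3.1.** The hypotheses of [25] imply (C1)–(C3). If $\phi$ and $\varphi$ are Lipschitz only on $C$ and $Q$, we first replace them by $\phi\circ\mathrm{proj}_C$ and $\varphi\circ\mathrm{proj}_Q$. This changes neither $\Gamma$ nor (C2).

A Minty point $p$ of a continuous operator solves (1.1): test the Minty inequality at $p+s(z-p)$ and let $s\downarrow0$. Under (C1) and (C2), $\Gamma$ is therefore exactly the set described by the four Minty conditions. Hence it is closed and convex, and there is a unique point $\hat x=\mathrm{proj}_\Gamma F(\hat x)$.

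A *domain test* at $x\in H_1$ applies Lemma 2.1 at $x$ to $(C,\phi)$ and $(H_1,I-f)$, and returns the pair $(\nu,d)$ with the larger $d$. An *image test* at $x$ does the same at $Ax$ for $(Q,\varphi)$ and $(H_2,I-g)$, and also computes $A^*\nu$. It thus applies $A$ and $A^*$ once each. For $p\in\Gamma$, Lemma 2.1(i) gives
$$\langle\nu,x-p\rangle\ge d\ \ \text{(domain test)},\qquad\langle A^*\nu,x-p\rangle\ge d\ \ \text{(image test)}. \tag{3.1}$$

Fix any $R>0$. The following procedure looks near a point $a$ for a point at which both tests return a small $d$.

**Procedure 3.1.** The input is $a\in H_1$, a polyhedron $D\supset\Gamma$, and $\varepsilon\in(0,R]$. Set $r=R$ and $x^*=a$.

*Stopping rule.* As soon as $r<\varepsilon$ or $\mathrm{dist}(a,D)>r$, stop and return $(x^*,D)$. This is checked initially and after every change of $r$ or $D$.

For $K=1,2,4,\dots$ perform a *pass*: set
$$\sigma^2=12R^2/K,\qquad P=H_1,\qquad M=\sigma^{-2}I,$$
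and carry out $K$ *rounds* as follows. The variables $r,D,x^*$ are not reset between passes.

*Step 1.* Set $u=\mathrm{cen}(P)$ and $x=u$.

*Step 2.* While $\|x-u\|_M\le4$, repeat (a) and (b).

(a) If $\|x-a\|>2r$, set
$$T=\{z:\langle x-a,z-a\rangle\le r\|x-a\|\}.$$
Otherwise make a domain test at $x$. If it gives $d\le\varepsilon$, go to Step 4. If it gives $d>\varepsilon$, set $T=\{z:\langle\nu,x-z\rangle\ge d\}$ and replace $D$ by $D\cap T$.

(b) Replace $x$ by the projection of $u$, in the norm $\|\cdot\|_M$, onto $T\cap W(x)$, where
$$W(x)=\{z:\langle M(u-x),z-x\rangle\le0\}.$$

*Step 3 (domain cut).* Set
$$b=\frac{2M(u-x)}{\|u-x\|_M^2},\qquad c=\langle b,x\rangle,$$
and go to Step 5.

*Step 4.* Make an image test at $x$. If $d\le\varepsilon$, *accept* $x$: set $x^*=x$, halve $r$, and end the round. Otherwise form the *image cut*
$$b=\frac{3A^*\nu}{d},\qquad c=\langle b,x\rangle-3,$$
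and replace $D$ by $D\cap\{z:\langle b,z\rangle\le c\}$.

*Step 5.* Replace $P$ by $P\cap\{z:\langle b,z\rangle\le c+2\}$ and $M$ by $M+b\otimes b$. End the round.

**Algorithm 3.1.** Choose $a^0\in C$ and tolerances $\varepsilon_k\in(0,R]$ with $\varepsilon_k\to0$. Set $D_0=H_1$. For $k=0,1,\dots$:

*Step 1.* Let $(x^k,D_{k+1})$ be the output of Procedure 3.1 for the input $(a^k,D_k,\varepsilon_k)$.

*Step 2.* Set $a^{k+1}=\mathrm{proj}_{D_{k+1}}\big[F(\mathrm{proj}_C[a^k])\big]$.

The next three lemmas concern one call of the procedure under (C1) and (C2). Write
$$t=R/\varepsilon,\qquad J=1+\log_2t.$$
Each acceptance halves $r$ and occurs while $r\ge\varepsilon$. So there are at most $J$ acceptances.

**Lemma 3.1.** *All steps are well defined, and $\Gamma\subset D$ throughout. Every cut $(b,c)$ satisfies $\langle b,p\rangle\le c$ for all $p$ in the current set $D\cap\mathbb B(a,r)$ and in all later ones. In one round, Step 2(a) is executed at most $1+16\sigma^2/\varepsilon^2$ times.*

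*Proof.* The inclusion $\Gamma\subset D$ follows from (3.1). The set $Z=D\cap\mathbb B(a,r)$ only shrinks, and it is nonempty as long as the procedure has not stopped.

We argue by induction over the rounds. The earlier cuts hold on $Z$, so $\gamma(P)>0$ by Lemma 2.5, and $u$ is defined. At the start of Step 2 we have $Z\subset W(x)=H_1$. In both cases of (a), $Z\subset T$. Hence $T\cap W(x)$ contains $Z$, and the projection $x'$ in (b) exists. By (2.1) in the inner product defined by $M$, we have $Z\subset W(x')$.

Thus $Z\subset W(x)$ throughout the round. This is the assertion for a domain cut. An image cut holds on $Z$ because it is added to $D$.

In both cases of (a), $\mathrm{dist}(x,T)>\varepsilon$. Since $x'\in T\cap W(x)$ and $M\ge\sigma^{-2}I$,
$$\|x'-u\|_M^2\ge\|x-u\|_M^2+\|x'-x\|_M^2\ge\|x-u\|_M^2+\varepsilon^2/\sigma^2.$$
The loop runs only while $\|x-u\|_M^2\le16$, which gives the count. ∎

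The following estimate is the core of the argument.

**Lemma 3.2.** *If all $K$ rounds of a pass are completed without stopping, then*
$$K\le128N(120t)+2J.$$

*Proof.* Let $(b_j,c_j)$, $1\le j\le m$, be the cuts of the pass. Every round ends with a cut or an acceptance, so $K-J\le m\le K$. Let $M_j$ be the value of $M$ just before the $j$-th cut is added, and let $P,M$ denote the final values. Put
$$\delta_j=\log\big(1+\langle M_j^{-1}b_j,b_j\rangle\big).$$
The determinant formula for a rank-one update gives $\sum_j\delta_j=\log\det(\sigma^2M)$. Let $\mathcal I$ be the set of indices of image cuts, and put $\Delta=\sum_{j\in\mathcal I}\delta_j$.

*An upper bound for $\gamma(P)$.* A domain cut satisfies
$$\langle b_j,u\rangle=c_j+2,\qquad\langle M_j^{-1}b_j,b_j\rangle=\frac4{\|u-x\|_{M_j}^2}<\frac14.$$
So $\delta_j\le\log(5/4)$, and by (2.8) this cut multiplies the Gaussian mass by at most $2/3$.

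For an image cut, $b_j\ne0$ by (3.1), and $\|x-u\|_{M_j}\le4$. If $\langle M_j^{-1}b_j,b_j\rangle\le1/16$, the Cauchy–Schwarz inequality gives
$$\langle b_j,u\rangle\ge\langle b_j,x\rangle-1=c_j+2,$$
and (2.8) applies again. Every other image cut has $\delta_j\ge\log(17/16)\ge1/17$, so there are at most $17\Delta$ of them. As $\log(3/2)>0.4$, we conclude that
$$-\log\gamma(P)\ge0.4\,(m-17\Delta). \tag{3.2}$$

*A lower bound for $\gamma(P)$.* At the end of the pass there is a point $p\in D\cap\mathbb B(a,r)$. It satisfies $\|p-a\|\le R$ and, by Lemma 3.1, all the cuts. Since $-\log0.95+\frac12\log(5/4)<0.17$, Lemma 2.5 gives
$$-\log\gamma(P)\le\frac{R^2}{2\sigma^2}+0.17\,m+\frac\Delta2. \tag{3.3}$$
Together, (3.2) and (3.3) yield $0.23\,m\le R^2/(2\sigma^2)+7.3\,\Delta$. Therefore
$$m\le\frac{3R^2}{\sigma^2}+32\Delta=\frac K4+32\Delta. \tag{3.4}$$

*A bound for $\Delta$.* Deleting the domain cuts from $M_j$ can only increase $M_j^{-1}$. Hence
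$$\Delta\le\log\det\Big(I+\sigma^2\sum_{j\in\mathcal I}b_j\otimes b_j\Big).$$
For $j\in\mathcal I$ we have $b_j=3A^*\nu_j/d_j$, with $\|\nu_j\|=1$ and $d_j>\varepsilon$. Let $E$ be the span of these vectors. Then $\dim E\le K$, and $A$ is injective on $E$ because $E$ lies in the range of $A^*$.

Take a singular value decomposition $Ae_i=\tilde s_iv_i$ of $A|_E$, so that $\tilde s_i\le s_i$. Put $w_i=\sum_{j\in\mathcal I}\langle\nu_j,v_i\rangle^2$. Bessel's inequality gives $\sum_iw_i\le K$. Hadamard's inequality in the basis $\{e_i\}$, together with $9\sigma^2/\varepsilon^2=108t^2/K$, gives
$$\Delta\le\sum_{i\le\dim E}\log\Big(1+\frac{108\,t^2s_i^2}{K}\,w_i\Big).$$
For $y,w\ge0$ we have $1+yw\le\max\{1,128y\}(1+w/128)$. Since $i\le K$ and $128\cdot108<120^2$, it follows that
$$\Delta\le\frac K{128}+2N(120t).$$
Substituting this in (3.4) gives $K-J\le K/2+64N(120t)$, as required. ∎

Define
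$$B(t)=512\,N(120t)+8(1+\log_2t),\qquad t\ge1.$$
By Lemma 2.2 there is an absolute constant $C_0$ such that
$$B(t)\le C_0N(t)\quad\text{for all }t\text{ beyond a threshold depending only on }\|A\|. \tag{3.5}$$

**Lemma 3.3.** *The procedure stops after at most $B(t)$ image tests and at most $B(t)+192t^2\log_2B(t)$ domain tests. Its output $(x^*,D)$ satisfies*
$$\|x^*-a\|\le4\max\{\varepsilon,\mathrm{dist}(a,D)\}. \tag{3.6}$$
*If $\mathrm{dist}(a,D)\le R$, then $x^*$ is an accepted point, so both tests at $x^*$ give $d\le\varepsilon$.*

*Proof.* By Lemma 3.2 there is a last pass. Its parameter $K'$ is $1$ or twice that of a completed pass, so $2K'\le B(t)$. There are thus fewer than $B(t)$ rounds and at most $\log_2B(t)$ passes. A round contains at most one image test. By Lemma 3.1, a pass contains at most
$$K(1+16\sigma^2/\varepsilon^2)=K+192t^2$$
domain tests. Summation gives both counts.

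If no point was accepted, then $x^*=a$ and (3.6) is trivial. In that case $r=R\ge\varepsilon$ at the end, so the stopping rule forces $\mathrm{dist}(a,D)>R$.

Otherwise let $r$ be the final radius. The last acceptance took place with radius $2r$, so Step 2(a) gives $\|x^*-a\|\le4r$. The stopping rule gives $r<\max\{\varepsilon,\mathrm{dist}(a,D)\}$, and (3.6) follows. ∎

We can now prove the main theorem.

**Theorem 3.1.** *Assume (C1) and (C2). Let $\{x^k\}$ be generated by Algorithm 3.1, and put $t_k=R/\varepsilon_k$.*

(i) *The sequence $\{x^k\}$ converges strongly to $\hat x=\mathrm{proj}_\Gamma F(\hat x)$.*

(ii) *Iteration $k$ makes at most $B(t_k)$ image tests and at most $B(t_k)+192t_k^2\log_2B(t_k)$ domain tests. As $k\to\infty$, these numbers are*
$$O\big(N_A(1/\varepsilon_k)\big)\quad\text{and}\quad O\big(\varepsilon_k^{-2}\log(1/\varepsilon_k)\big).$$

(iii) *If (C3) also holds, a test evaluates each of its two nonlinear operators and its projection at most $4+\log_2L$ times. Moreover,*
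$$\mathrm{res}(x^k)\le12L\varepsilon_k$$
*whenever $\mathrm{dist}(a^k,\Gamma)\le R$, and in particular for all large $k$.*

*Proof.* (i) Put $D_\infty=\bigcap_kD_k\supset\Gamma$ and $G=F\circ\mathrm{proj}_C$. Let $a^*$ be the fixed point of the contraction $\mathrm{proj}_{D_\infty}\circ G$. Then
$$\|a^{k+1}-a^*\|\le\alpha\|a^k-a^*\|+\big\|\mathrm{proj}_{D_{k+1}}[G(a^*)]-\mathrm{proj}_{D_\infty}[G(a^*)]\big\|.$$
The last term tends to zero by Lemma 2.6. Since $\alpha<1$, we get $a^k\to a^*$. Consequently
$$\mathrm{dist}(a^k,D_{k+1})\le\|a^k-a^*\|\to0.$$
By Lemma 3.3, $x^k\to a^*$, and for all large $k$ both tests at $x^k$ give $d\le\varepsilon_k$.

Lemma 2.1(ii) and continuity of the operators at $a^*$ and $Aa^*$ now give $\mathrm{res}(x^k)\to0$. The residual is continuous, so $a^*\in\Gamma$. Thus $G(a^*)=F(a^*)$, and the point of $D_\infty$ nearest to $F(a^*)$ lies in the subset $\Gamma$. Hence $a^*=\mathrm{proj}_\Gamma F(a^*)$, that is, $a^*=\hat x$.

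(ii) Apply Lemma 3.3, (3.5) and Lemma 2.2.

(iii) Since $\mathrm{dist}(a^k,D_{k+1})\le\mathrm{dist}(a^k,\Gamma)$, this follows from Lemmas 3.3 and 2.1(iii). The last assertion holds because $a^k\to\hat x$. ∎

Next we add up the costs of the iterations. Let $\mathcal T(\varepsilon)$ be the total number of image tests needed to compute the first iterate from which on all residuals are at most $\varepsilon$.

**Corollary 3.1.** *Assume (C1)–(C3). The following estimates hold as $\varepsilon\to0$.*

(a) *If the tolerances are defined by $N(R/\varepsilon_k)=2^k(1+N(1))$, then $\mathcal T(\varepsilon)=O(N(1/\varepsilon))$. This is $o(\varepsilon^{-2})$ if $A$ is compact.*

(b) *If $\varepsilon_k=2^{-k}R$ and $s_i=O(i^{-\beta})$ for some $\beta\ge0$, which need not be known, then $\mathcal T(\varepsilon)=O(\varepsilon^{-2/(2\beta+1)})$.*

(c) *Let $\varepsilon_k=2^{-2^k}R$. Then $\mathcal T(\varepsilon)=O(\log^2(1/\varepsilon))$ if the $s_i$ decay geometrically, and $\mathcal T(\varepsilon)=O(\log(1/\varepsilon))$ if $A$ has finite rank.*

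*Proof.* By (2.7), $N(t)\le j\log_+(ts_1)+t^2s_j^2/2$ for every $j$. So $N(t)=o(t^2)$ if $s_j\to0$. In case (b), (2.7) with $\mu=\beta+\frac12$ gives $N(t)=O(t^{2/(2\beta+1)})$. In case (c), each term of (1.4) is $O(\log t)$, and the number of nonzero terms is $O(\log t)$ or bounded, respectively.

In each case the tolerances decrease to zero, and the resulting bounds for $B(t_k)$ form an increasing geometric progression. Let $k$ be the first index with $12L\varepsilon_k\le\varepsilon$. For small $\varepsilon$, Theorem 3.1 gives $\mathcal T(\varepsilon)\le\sum_{j\le k}B(t_j)$. This sum is at most a constant times the bound for $j=k-1$, and $t_{k-1}<12LR/\varepsilon$. In case (a), the constant factor in the argument of $N$ is absorbed by (2.6). ∎

For example, the integration operator on $L^2(0,1)$ has singular values of order $1/i$, so (b) gives $\mathcal T(\varepsilon)=O(\varepsilon^{-2/3})$.

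One call of Procedure 3.1, with $a=0$, $D=H_1$ and tolerance $\varepsilon/(12L)$, gives the following uniform statement by Lemmas 3.3, 2.1(iii) and 2.2.

**Corollary 3.2.** *Fix $A$, $R$ and $L$. For all sufficiently small $\varepsilon$, and for every problem satisfying (C1)–(C3) and $\mathrm{dist}(0,\Gamma)\le R$, a point of residual at most $\varepsilon$ can be found deterministically with at most $C_LN_A(R/\varepsilon)$ evaluations of $A$, $A^*$, $\varphi$, $g$ and $\mathrm{proj}_Q$. The constant $C_L$ depends only on $L$.*

**Remark 3.2.** (i) The logarithm in the number of domain tests comes from doubling $K$. If $N$ is known, one can start with the least integer $K>128N(120t)+2J$. There is then a single pass, with $O(t^2)$ domain tests.

(ii) The centroids, the projections onto $D$ and the projections in Step 2(b) are finite-dimensional computations with stored vectors. They use no evaluations of the data, and we do not estimate their arithmetic cost. The proofs use $\mathrm{cen}(P)$ only through (2.8), where the slack between $1/e$ and $1/3$ leaves room for approximate centroids as in [3].

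(iii) The rates concern the residual. No rate is claimed for $\|x^k-\hat x\|$.

## Appendix

We show that the bound in Corollary 3.2 has the right order for every $A$. We then compare it with the algorithm of [25].

Take $C=H_1$, $Q=H_2$, $f=I$, $g=I$ and $\phi=0$, so that $\mathrm{res}(x)=\|\varphi(Ax)\|$. A *method* knows $A$, $R$ and $\varepsilon$. It evaluates $\varphi$ at finitely many points of $H_2$, each chosen deterministically from the earlier answers, and returns a point of $H_1$.

**Proposition A.1.** *There is an absolute constant $c_0>0$ with the following property. Let $A\ne0$ and $R>0$, let $\varepsilon$ be sufficiently small, and put $t=R/\varepsilon$. Let $\mathcal F$ be the class of $3$-Lipschitz operators $\varphi$ for which (C2) holds and $\mathrm{dist}(0,\Gamma)\le R$.*

(a) *A method that achieves residual at most $\varepsilon$ for all $\varphi\in\mathcal F$ makes at least $c_0N(t)$ evaluations in the worst case.*

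(b) *A method that does so for all pseudomonotone, sequentially weak-to-weak continuous $\varphi\in\mathcal F$ makes at least $c_0N(t)/\log^2N(t)$ evaluations in the worst case.*

The problems in (b) satisfy all the hypotheses of [25]. The proof uses a resisting oracle in the manner of Nemirovski and Yudin [15], applied to the following vector fields.

**Lemma A.1.** *For every $m\ge1$ there is a $3$-Lipschitz map $\Psi:\mathbb R^m\to\mathbb R^m$ with the following properties for $h=1$.*

(P1) *$\langle\Psi(w),w\rangle\ge0$ for all $w$, and $\Psi(w)=0$ if and only if $w=0$.*

(P2) *If $|w_j|\ge h$, then $\|\Psi(w)\|\ge1/4$, and $\Psi(w)$ is determined by $w_1,\dots,w_{j-1}$ and the sign of $w_j$.*

*For $h=1+\log(4m)$ there is such a map that is also pseudomonotone.*

*Proof.* Let $\kappa(s)=\max\{-1,\min\{1,s\}\}$ and $y_i=\kappa(w_i)$. Write $y_{<i}=(y_1,\dots,y_{i-1})$, and define $y_{\le i}$ similarly.

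*The first map.* Put
$$\chi_i=(1-\|y_{<i}\|)_+,\qquad\Psi_i(w)=\chi_iy_i.$$
Property (P1) holds because the first nonzero coordinate has weight $\chi_i=1$. If $|w_j|\ge1$, then $\chi_i=0$ for $i>j$, which gives the second part of (P2). If $l$ is the first index with $\|y_{\le l}\|\ge1/2$, then $\chi_i\ge1/2$ for $i\le l$. Hence $\|\Psi(w)\|\ge1/4$.

Given $w$ and $w'$, let $l$ be the last index at which $\chi_l$ or $\chi_l'$ is positive, say $\chi_l>0$. Then $\|y_{\le l}\|\le\sqrt2$. We have
$$\Psi_i(w)-\Psi_i(w')=(\chi_i-\chi_i')y_i+\chi_i'(y_i-y_i').$$
Here $|\chi_i-\chi_i'|\le\|y-y'\|$, and $\chi_i=\chi_i'=0$ for $i>l$. So $\Psi$ is $(1+\sqrt2)$-Lipschitz.

*The second map.* Put
$$\omega_i=\frac1{4m}\exp\Big(\int_0^{w_i}\kappa(s)\,ds\Big),\qquad\theta_i=\min\Big\{\omega_i,\Big(1-\sum_{l<i}\omega_l\Big)_+\Big\},\qquad\Psi_i(w)=\frac{\theta_iy_i}{\|\theta\|}.$$
This is well defined because $\theta_1>0$, and clearly $\langle\Psi(w),w\rangle\ge0$ and $\Psi(0)=0$.

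If $\sum_i\omega_i<1$, then all $\theta_i$ are positive, so $\Psi(w)=0$ only for $w=0$. If $\sum_i\omega_i\ge1$, then $\sum_i\theta_i=1$ and $\|\theta\|^2\ge1/m$. The indices with $|w_i|<1$ have $\theta_i\le1/(2m)$, so they contribute at most $1/(4m)$ to $\|\theta\|^2$. Hence $\|\Psi(w)\|^2\ge3/4$ in this case. This proves (P1).

If $|w_j|\ge1+\log(4m)$, then $\omega_j\ge1$. So $\theta_j=(1-\sum_{l<j}\omega_l)_+$, and $\theta_i=0$ for $i>j$. This proves (P2).

The map $w\mapsto\theta$ is locally Lipschitz. At each point it agrees with one of the finitely many $C^1$ maps
$$(\omega_1,\dots,\omega_m),\qquad\Big(\omega_1,\dots,\omega_{j-1},\,1-\sum_{l<j}\omega_l,\,0,\dots,0\Big).$$
Along a line, its derivative therefore equals almost everywhere the derivative of one of these maps that agrees with it at the point. Since $|\dot\omega_i|\le\omega_i|\dot w_i|$, the Cauchy–Schwarz inequality gives $\|\dot\theta\|\le\sqrt2\,\|\theta\|\,\|\dot w\|$. Thus $\theta/\|\theta\|$ is $\sqrt2$-Lipschitz, and $\Psi$ is $(1+\sqrt2)$-Lipschitz.

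It remains to prove pseudomonotonicity. For $\tau\in[0,m]$ put
$$V_\tau(w)=\sum_i\min\{1,(\tau-i+1)_+\}\,\omega_i.$$
This function is convex and $C^1$ in $w$, and continuous and strictly increasing in $\tau$. Let $\tau(w)$ be the largest $\tau\in[0,m]$ with $V_\tau(w)\le1$. Then $\Psi(w)$ is a positive multiple of $\nabla V_\tau(w)$ at $\tau=\tau(w)$.

If $\tau(w')>\tau(w)$, then $V_{\tau(w)}(w')<1=V_{\tau(w)}(w)$. By convexity,
$$\tau(w')>\tau(w)\quad\Longrightarrow\quad\langle\Psi(w),w'-w\rangle<0. \tag{A.1}$$
Now suppose that $\langle\Psi(w),w'-w\rangle\ge0$. By (A.1), $\tau(w')\le\tau(w)$. If this inequality is strict, (A.1) with the two points exchanged gives $\langle\Psi(w'),w'-w\rangle>0$. If equality holds, monotonicity of $\nabla V_{\tau(w)}$ gives $\langle\Psi(w'),w'-w\rangle\ge0$. ∎

*Proof of Proposition A.1.* Put $\bar h=1$ in case (a), and $\bar h=\lceil1+\log(4+4N(t))\rceil$ in case (b). Let $m$ be the number of indices $i$ with $ts_i/\sqrt i>33\bar h$. For small $\varepsilon$ we have $m\ge1$, since $\bar h=O(\log t)$. Each of these indices contributes more than $1$ to $N(t)$, so $m\le N(t)$. Lemma A.1 therefore provides a map $\Psi$ satisfying (P1) and (P2) with threshold $\bar h$, and pseudomonotone in case (b).

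Take $e_i,v_i,\tilde s_i$ from (2.5), and define
$$Uy=(\langle y,v_i\rangle)_{i\le m},\qquad\ell_i=R\tilde s_i/\sqrt m.$$
For $p\in\prod_i[-\ell_i,\ell_i]$ put
$$\varphi_p(y)=5\varepsilon\,U^*\Psi\Big(\frac{Uy-p}{5\varepsilon}\Big).$$
This operator is $3$-Lipschitz. It is sequentially weak-to-weak continuous because $U$ has finite rank, and it is pseudomonotone whenever $\Psi$ is. By (P1), the solution set is $\Gamma=\{x:UAx=p\}$, and the Minty conditions in (C2) hold. The point $\sum_ip_ie_i/\tilde s_i$ lies in $\Gamma$ and has norm at most $R$. So $\varphi_p$ belongs to the required class.

We choose $p$ one coordinate at a time while answering the queries. Put $\lambda=5\varepsilon\bar h$. Suppose that $p_1,\dots,p_{j-1}$ are fixed, and that $p_j$ is confined to a closed interval of length $l\ge2\lambda$.

Given a query $y$, keep the half of this interval that is farther from $(Uy)_j$, and remove from it a piece of length $\lambda$ next to the midpoint. On the remaining closed interval, $(Uy)_j-p_j$ has constant sign and modulus at least $\lambda$. By (P2), all remaining parameters $p$ give the same answer $\varphi_p(y)$, and its norm is at least $5\varepsilon/4$.

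This operation halves $l+2\lambda$. Starting from $l=2\ell_j$, it can therefore be performed
$$q_j=\big\lfloor\log_2\max\{1,\ell_j/\lambda\}\big\rfloor$$
times. After that we fix $p_j$ in the remaining interval and move to the next coordinate.

If the method returns a point $x$ after fewer than $\sum_jq_j$ queries, treat $Ax$ as one more query. This produces a parameter $p$, consistent with all the answers, for which $\mathrm{res}(x)>\varepsilon$. A successful method thus needs at least $\sum_jq_j$ queries. Using $m^m\le e^mm!$ and $20\sqrt e<33$, we obtain
$$\sum_{j\le m}q_j\ge\sum_{j\le m}\log_2\frac{ts_j}{20\bar h\sqrt m}\ge\sum_{j\le m}\log_2\frac{ts_j}{33\bar h\sqrt j}\ge N\Big(\frac t{33\bar h}\Big).$$
By (2.6), the right side is at least
$$\frac{1+N(t)}{2(33\bar h)^2}-1.$$
Since $N(t)\to\infty$ as $\varepsilon\to0$, both assertions follow. ∎

We do not determine whether the logarithmic factor in (b) can be removed. The proposition counts evaluations of $\varphi$, and makes no claim about methods charged only for $A$ and $A^*$.

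**Example A.1.** Let $H_1=H_2=C=Q=\mathbb R$, $A=f=g=\varphi=I$, $\phi=0$ and $F\equiv1$. Then $\Gamma=\{0\}$ and $\mathrm{res}(x)=|x|$. In the notation of [25], the algorithm of that paper becomes
$$x^{k+1}=\beta_k+(1-\beta_k)\big[1-\hat\varepsilon\lambda\zeta_k(1-\zeta_k)\big]x^k,$$
where $\hat\varepsilon,\lambda,\beta_k\in(0,1)$ and $\sum_k\beta_k=\infty$. The bracket is positive. Starting from $x^0=1$, we get $x^{k+1}\ge\beta_k$, and so $\sum_k\mathrm{res}(x^k)=\infty$. Hence no admissible choice of parameters gives a residual of order $k^{-q}$ with $q>1$. By Corollary 3.1(c), our algorithm reaches residual $\varepsilon$ on this problem with $O(\log(1/\varepsilon))$ image tests.
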